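# A Short Convergence Proof for Distributed Recursive Projection Identification with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the main theorems of Wang, Zhao and Zhang (2021) on their distributed recursive projection algorithm. As in their work, the parameter lies in a known compact convex set, the regressors are bounded, the network weights are symmetric and stochastic, and the noise has a known distribution given the past, with density bounded below on a prescribed interval. Without any excitation condition, the accumulated regret and the weighted estimation error grow at most logarithmically, almost surely. Their convergence rate follows when the graph is connected and not bipartite, for instance connected with self-loops. The proof tracks a single potential, the negative logarithm of a Gaussian density at the true parameter, and uses one martingale bound. It does not require the fused estimates to obey the prior norm bound. The earlier proofs rely on that property, and an example shows that it can fail.

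**Keywords** Binary-valued observations, cooperative excitation, covariance intersection, distributed parameter estimation, regret.

## 1 Introduction

A binary sensor reports only whether its signal lies below a threshold. In a network of such sensors, each node may also be blind to some directions of the unknown parameter. An estimator then has to cope with coarse data and with partial information at once.

The two difficulties were first studied separately. For a single binary sensor, identification methods were developed in [1, 2]. Zhang, Zhao and Guo [3] later proved consistency of a projected quasi-Newton algorithm under the excitation condition that Lai and Wei [4] had found for least squares. For networks with exact measurements, Xie, Zhang and Guo [5] analyzed a diffusion least squares algorithm under a cooperative form of that condition.

Wang, Zhao and Zhang [6] joined these two lines of work and stated the theorems considered here. Their proof stacks the network into block matrices and expands a quadratic Lyapunov function into six terms. It applies a martingale estimation theorem to three of them, and takes two matrix inequalities and a determinant estimate from [5]. The closest later work known to us is by Guo and Zhang [7], who allow flipped bits and use a rescaled gain. Their proof saves one martingale estimate and otherwise follows the same route.

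Both proofs use the claim that the fused estimates obey the same norm bound as the prior set ([6, Lemma 1], [7, Lemma 2]). The claim is needed because the noise density is bounded below only on an interval. However, fusion is an average with matrix weights, and such an average can leave the ball (Example 1). A complete proof has to allow for this.

The contributions of this paper are the following.

- Theorems 1–3 of [6] are proved for the unchanged algorithm, under the assumptions and conventions of [6] (see Remarks 1 and 2). Apart from elementary algebra and calculus, the only result quoted is the convergence of nonnegative supermartingales.
- The estimation error and the log-determinant are merged into one potential. Fusion is then handled by the scalar arithmetic–geometric mean inequality, and no block matrices or separate matrix inequalities are needed.
- The negative term in the Pythagorean inequality for the projection is kept. It cancels every term that is quadratic in the innovation, so only one martingale remains. It also pays for estimates that leave the prior set, which closes the gap described above.

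The ingredients have precedents. The weighted error and the log-determinant appear in [3–5] and in the online Newton step [8], and keeping the Pythagorean term is customary for mirror descent [9]. The fusion rule is known to be a geometric mean of Gaussian densities [10]. Such means are used in opinion pooling and distributed learning [11, 12], and Gaussian densities are used to analyze the online Newton step in [13]. Lemma 2 is the classical Gaussian-integral proof of Ky Fan's determinant inequality [14] with the means retained, and Lemma 3 is Hoeffding's exponential argument [15]. The passage from Theorem 1 to Theorem 3 follows [5, 6]. What we believe to be new is the one-step inequality of Lemma 1, valid for estimates outside the prior set, and the resulting proof.

Section 2 describes the model and the algorithm, Section 3 states the theorems, and Section 4 proves them. Section 5 contains two counterexamples, and Section 6 concludes.

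## 2 Problem Formulation

### 2.1 Some Preliminaries

We write $\|x\|$ for the Euclidean norm, and $\|x\|_Q^2=x^{\rm T}Qx$ for a positive definite matrix $Q$. Symmetric matrices are compared in the positive semidefinite order.

The $n$ sensors are linked by a symmetric matrix $\mathcal A=(a_{ij})$ with nonnegative entries, whose rows and columns sum to one. Its graph $\mathcal G$ has an edge $(i,j)$ when $a_{ij}>0$, and $D(\mathcal G)$ is the diameter of $\mathcal G$.

### 2.2 Observation Model

At time $k\ge0$, sensor $i$ has a regressor $\varphi_{k,i}\in\mathbb R^m$ and then observes

$$
s_{k+1,i}=I_{\{y_{k+1,i}\le C\}},\qquad y_{k+1,i}=\varphi_{k,i}^{\rm T}\theta+d_{k+1,i}. \tag{1}
$$

Here $C$ is a known threshold, $d_{k+1,i}$ is noise, and $\theta\in\mathbb R^m$ is unknown. Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1** The parameter $\theta$ lies in a known compact convex set $\Omega\subset\mathbb R^m$. Put $\overline\theta=\max_{w\in\Omega}\|w\|$.

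**Assumption 2** Each $\varphi_{k,i}$ is $\mathcal F_k$-measurable, and $\overline\varphi=\sup_{k\ge1,\,i}\|\varphi_{k,i}\|<\infty$ a.s. The bound $\overline\varphi$ may be random.

**Assumption 3** Each $d_{k+1,i}$ is $\mathcal F_{k+1}$-measurable and, given $\mathcal F_k$, has a known distribution function $F_i$ with density $f_i$. For a known constant $\underline f>0$ and all $i$,

$$
f_i\ge\underline f\quad\text{on}\quad \mathcal I=[\,C-\overline\theta\,\overline\varphi,\ C+\overline\theta\,\overline\varphi\,].
$$

**Assumption 4** The graph $\mathcal G$ is connected and not bipartite, where a self-loop counts as an odd cycle. Equivalently, some power of $\mathcal A$ has only positive entries.

**Remark 1** These statements spell out two conventions of [6].

(i) There the noise is called i.i.d., and its independence of $\mathcal F_k$ is used in [6, Remark 6]. No independence between sensors is required.

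(ii) There the graph is called connected, and [6, Remark 3] uses that $\mathcal A^\ell$ has positive entries for $\ell\ge D(\mathcal G)$. This holds under the usual convention $a_{ii}>0$, and it implies Assumption 4. Theorem 3 fails on every connected bipartite graph (Example 2), so Assumption 4 omits no connected graph on which the theorem is true.

### 2.3 Distributed Recursive Projection Algorithm

For positive definite $Q$, let $\Pi_Q\{v\}$ be the point of $\Omega$ nearest to $v$ in the norm $\|\cdot\|_Q$.

**Algorithm 1** (see [6]) Fix any $\widehat\theta_{0,i}\in\mathbb R^m$ and positive definite $P_{0,i}$. For $k\ge0$, sensor $i$ performs two steps.

1: Estimation. With $b_{k,i}=(1+\underline f\varphi_{k,i}^{\rm T}P_{k,i}\varphi_{k,i})^{-1}$ and $g_{k+1,i}=F_i(C-\varphi_{k,i}^{\rm T}\widehat\theta_{k,i})-s_{k+1,i}$,

$$
\begin{aligned}
\overline P_{k+1,i}&=P_{k,i}-b_{k,i}\underline fP_{k,i}\varphi_{k,i}\varphi_{k,i}^{\rm T}P_{k,i},\\
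\overline\theta_{k+1,i}&=\Pi_{\overline P_{k+1,i}^{-1}}\big\{\widehat\theta_{k,i}+b_{k,i}P_{k,i}\varphi_{k,i}\,g_{k+1,i}\big\}.
\end{aligned}
$$

2: Fusion. With $Q_{k,i}=P_{k,i}^{-1}$ and $\overline Q_{k,i}=\overline P_{k,i}^{-1}$,

$$
Q_{k+1,i}=\sum_{j}a_{ij}\overline Q_{k+1,j},\qquad
Q_{k+1,i}\widehat\theta_{k+1,i}=\sum_{j}a_{ij}\overline Q_{k+1,j}\overline\theta_{k+1,j}. \tag{2}
$$

By the matrix inversion formula, the estimation step reads

$$
\overline Q_{k+1,i}=Q_{k,i}+\underline f\varphi_{k,i}\varphi_{k,i}^{\rm T},\qquad
\overline\theta_{k+1,i}=\Pi_{\overline Q_{k+1,i}}\big\{\widehat\theta_{k,i}+g_{k+1,i}\overline Q_{k+1,i}^{-1}\varphi_{k,i}\big\}. \tag{3}
$$

## 3 Main Results

Define

$$
\widetilde\theta_{k,i}=\widehat\theta_{k,i}-\theta,\qquad
\rho=\max_i\lambda_{\max}(P_{0,i}),\qquad
r_t=\rho+\sum_{i=1}^n\sum_{k=0}^t\|\varphi_{k,i}\|^2 .
$$

As in [6], the constants in $O(\cdot)$ may depend on the sample path.

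**Theorem 1** *Under Assumptions 1–3, Algorithm 1 satisfies, as $t\to\infty$,*

$$
\sum_{i=1}^n\widetilde\theta_{t+1,i}^{\rm T}P_{t+1,i}^{-1}\widetilde\theta_{t+1,i}
+\sum_{i=1}^n\sum_{k=0}^t(\varphi_{k,i}^{\rm T}\widetilde\theta_{k,i})^2
=O\big(\log(2+r_t)\big),\quad\text{a.s.}
$$

**Remark 2** The two sums are the quantities bounded in [6, Theorem 1], written sensor by sensor. That paper writes $\log r_t$ for $\log(2+r_t)$. The two have the same order in absolute value unless $r_t\to1$. In that degenerate case $\log r_t\to0$, and the shift is necessary.

For integrable noise, the adaptive predictor is $\widehat y_{k+1,i}=\varphi_{k,i}^{\rm T}\widehat\theta_{k,i}+\mathbb E[d_{k+1,i}|\mathcal F_k]$. Its regret is $R_{k,i}=(\mathbb E[y_{k+1,i}|\mathcal F_k]-\widehat y_{k+1,i})^2$.

**Theorem 2** *Under Assumptions 1–3,*

$$
\sum_{i=1}^n\sum_{k=0}^tR_{k,i}=O\big(\log(2+r_t)\big),\quad\text{a.s.}
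$$

The excitation of the whole network is measured by

$$
G_t=\sum_{j=1}^nP_{0,j}^{-1}+\sum_{j=1}^n\sum_{k=0}^t\varphi_{k,j}\varphi_{k,j}^{\rm T},\qquad
\lambda_{\min}^{n,t}=\lambda_{\min}\big(G_{t+1-D(\mathcal G)}\big).
$$

**Theorem 3** *Under Assumptions 1–4,*

$$
\sum_{i=1}^n\|\widetilde\theta_{t+1,i}\|^2=O\left(\frac{\log(2+r_t)}{\lambda_{\min}^{n,t}}\right),\quad\text{a.s.}
$$

**Corollary 4** *If Assumptions 1–4 hold and $\log(2+r_t)/\lambda_{\min}^{n,t}\to0$ a.s., then $\widehat\theta_{t,i}\to\theta$ a.s. for every $i$.*

## 4 Proofs of the Main Results

Put $K=1/\underline f+2\rho\overline\varphi^2$, and define the potential

$$
L(x,Q)=\|x-\theta\|_Q^2-2K\log\det Q .
$$

Write

$$
e_{k,i}=\varphi_{k,i}^{\rm T}\widetilde\theta_{k,i},\qquad
\omega_{k+1,i}=F_i(C-\varphi_{k,i}^{\rm T}\theta)-s_{k+1,i}.
$$

The three lemmas below treat estimation, fusion and noise, under Assumptions 1–3. The first two hold path by path.

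**Lemma 1** *For all $k\ge1$ and all $i$,*

$$
L(\overline\theta_{k+1,i},\overline Q_{k+1,i})\le L(\widehat\theta_{k,i},Q_{k,i})+2e_{k,i}\omega_{k+1,i}-e_{k,i}^2/K .
$$

*Proof* Drop the indices, write $x=\widehat\theta_{k,i}$ and $z=\overline\theta_{k+1,i}$, and set

$$
\delta=\varphi^{\rm T}(x-z),\qquad u=\|x-z\|_Q,\qquad p=\varphi^{\rm T}Q^{-1}\varphi,\qquad h=|e|-|\delta| .
$$

By (2), (3) and induction, $Q\ge\rho^{-1}I_m$. Hence $1/\underline f+2p\le K$.

The point $z$ is the projection of $v=x+g\overline Q^{-1}\varphi$ onto a convex set containing $\theta$. Thus $(v-z)^{\rm T}\overline Q(\theta-z)\le0$, which gives

$$
\|z-\theta\|_{\overline Q}^2\le\|v-\theta\|_{\overline Q}^2-\|v-z\|_{\overline Q}^2 .
$$

Expand the two squares on the right. The terms in $g^2$ cancel, and since $|g|\le1$,

$$
\Delta:=\|z-\theta\|_{\overline Q}^2-\|x-\theta\|_Q^2\le\underline fe^2+2eg-\underline f\delta^2-u^2+2|\delta| . \tag{4}
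$$

Let $J$ be the interval between $C-\varphi^{\rm T}\theta$ and $C-\varphi^{\rm T}x$, of length $|e|$. Its first endpoint lies in $\mathcal I$. Its second endpoint is within $|\delta|$ of $C-\varphi^{\rm T}z$, which lies in $\mathcal I$ because $z\in\Omega$. So $J\cap\mathcal I$ has length at least $h$, and

$$
e(g-\omega)=-|e|\int_Jf_i\le-\underline f\,|e|\,h. \tag{5}
$$

Substitute (5) into (4) and use $2|\delta|\le2\sqrt p\,u\le2p+u^2/2$. This gives

$$
\Delta\le2e\omega-\big(\underline fh^2+u^2/2\big)+2p. \tag{6}
$$

Finally, the Cauchy–Schwarz inequality and the identity $\det\overline Q=(1+\underline fp)\det Q$ give

$$
e^2\le(|h|+\sqrt p\,u)^2\le K\big(\underline fh^2+u^2/2\big),\qquad
\log\frac{\det\overline Q}{\det Q}\ge\frac{\underline fp}{1+\underline fp}\ge\frac pK .
$$

Inserting these two bounds into (6) proves the lemma. ∎

**Lemma 2** *For all $k\ge1$ and all $i$,*

$$
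L(\widehat\theta_{k,i},Q_{k,i})\le\sum_ja_{ij}L(\overline\theta_{k,j},\overline Q_{k,j}).
$$

*Proof* The Gaussian density

$$
\gamma_{x,Q}(w)=(4\pi K)^{-m/2}(\det Q)^{1/2}\exp\big(-\|w-x\|_Q^2/(4K)\big)
$$

satisfies $-4K\log\gamma_{x,Q}(\theta)=L(x,Q)+2Km\log(4\pi K)$. Let $\gamma$ be the density for $(\widehat\theta_{k,i},Q_{k,i})$, and $\gamma_j$ the density for $(\overline\theta_{k,j},\overline Q_{k,j})$.

By (2), $\log\gamma$ and $\sum_ja_{ij}\log\gamma_j$ have the same quadratic and linear terms. So for some constant $Z>0$,

$$
Z\gamma=\prod_j\gamma_j^{a_{ij}}\le\sum_ja_{ij}\gamma_j ,
$$

by the arithmetic–geometric mean inequality. Integration gives $Z\le1$. Hence $\gamma(\theta)\ge\prod_j\gamma_j(\theta)^{a_{ij}}$, and taking logarithms proves the lemma. ∎

**Lemma 3** *Almost surely, for every $i$ and every rational $\varepsilon>0$,*

$$
\sup_t\sum_{k=1}^t\big(2e_{k,i}\omega_{k+1,i}-\varepsilon e_{k,i}^2\big)<\infty .
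$$

*Proof* Fix $i$ and $\varepsilon$, and call the sum $S_t$. The variable $e_{k,i}$ is $\mathcal F_k$-measurable, $|\omega_{k+1,i}|\le1$, and $\mathbb E[\omega_{k+1,i}|\mathcal F_k]=0$. For real $a$ and $|\omega|\le1$,

$$
\exp(a\omega)\le\cosh a+\omega\sinh a\le\exp(a^2/2)+\omega\sinh a .
$$

Taking $a=\varepsilon e_{k,i}$ shows that $\exp(\varepsilon S_t/2)$ is a nonnegative supermartingale with respect to $\{\mathcal F_{t+1}\}$. A nonnegative supermartingale converges a.s. to a finite limit [16, Chapter 11], so $S_t$ is a.s. bounded above. There are only countably many pairs $(i,\varepsilon)$. ∎

### 4.1 Proof of Theorem 1

Let $L_k=\sum_iL(\widehat\theta_{k,i},Q_{k,i})$. The columns of $\mathcal A$ sum to one, so Lemmas 2 and 1 give

$$
L_{k+1}\le L_k+\sum_i\big(2e_{k,i}\omega_{k+1,i}-e_{k,i}^2/K\big),\qquad k\ge1 .
$$

Sum over $k=1,\dots,t$ and apply Lemma 3 with a rational $\varepsilon\le1/(2K)$. Absorbing $L_1$ and the terms with $k=0$ into the constant, we obtain

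$$
\sum_i\|\widetilde\theta_{t+1,i}\|_{Q_{t+1,i}}^2+\frac1{2K}\sum_i\sum_{k=0}^te_{k,i}^2
\le2K\sum_i\log\det Q_{t+1,i}+O(1),\quad\text{a.s.} \tag{7}
$$

By (2) and (3), $\sum_i\operatorname{tr}Q_{t+1,i}=\sum_i\operatorname{tr}Q_{0,i}+\underline f(r_t-\rho)$. Since $\det Q\le(\operatorname{tr}Q)^m$, the right side of (7) is at most $2Kmn\log(2+r_t)+O(1)$. ∎

### 4.2 Proof of Theorem 2

By (1), $R_{k,i}=e_{k,i}^2$, so Theorem 1 applies. ∎

### 4.3 Proof of Theorem 3

Choose $\ell\ge1$ and $\alpha>0$ so that all entries of $\mathcal A^\ell$ are at least $\alpha$. Every higher power has the same property, because its rows are convex combinations of the rows of $\mathcal A^\ell$. Iterating (2) and (3) gives, for $t\ge\ell$,

$$
Q_{t+1,i}=\sum_j(\mathcal A^{t+1})_{ij}Q_{0,j}+\underline f\sum_j\sum_{k=0}^t(\mathcal A^{t+1-k})_{ij}\varphi_{k,j}\varphi_{k,j}^{\rm T}
\ \ge\ \alpha\min\{1,\underline f\}\,G_{t+1-\ell}.
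$$

Since $G_{t+1-\ell}\ge(n/\rho)I_m$, we also have

$$
G_{t+1-D(\mathcal G)}\le G_{t+1-\ell}+n\ell\overline\varphi^2I_m\le(1+\ell\rho\overline\varphi^2)\,G_{t+1-\ell}.
$$

Thus $Q_{t+1,i}\ge c\,\lambda_{\min}^{n,t}I_m$, with $c>0$ independent of $t$. Theorem 1 now gives Theorem 3, and Corollary 4 follows. ∎

## 5 Examples

The proofs above do not use this section. The first example shows that the boundedness claim in [6, 7] can fail, and the second shows that Assumption 4 is needed.

**Example 1** Place five sensors on a path, with $a_{i,i+1}=a_{i+1,i}=1/3$ and the remaining weight on the diagonal. Let $\Omega$ be the closed unit disc in $\mathbb R^2$, and let all regressors vanish at times 0 and 1. Take

$$
\widehat\theta_{0,1}=(1,0)^{\rm T},\quad Q_{0,1}=\operatorname{diag}(32,1),\qquad
\widehat\theta_{0,5}=(0,1)^{\rm T},\quad Q_{0,5}=\operatorname{diag}(1,32),
$$

and start the other sensors at $0$ with matrix $I_2$.

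After one step, sensors 2, 3 and 4 hold the estimates $(16/17,0)^{\rm T}$, $0$ and $(0,16/17)^{\rm T}$. Their matrices are $\operatorname{diag}(34/3,1)$, $I_2$ and $\operatorname{diag}(1,34/3)$. These estimates lie in $\Omega$, so the next projection does not move them. Then (2) gives

$$
Q_{2,3}=\tfrac{40}{9}I_2,\qquad \widehat\theta_{2,3}=(4/5,4/5)^{\rm T},\qquad \|\widehat\theta_{2,3}\|=\tfrac{4\sqrt2}{5}>1=\overline\theta ,
$$

contrary to [6, Lemma 1].

The inequality $|g-\omega|\ge\underline f|e|$, which [6, (22)–(24)] derives from that lemma, fails as well. Let $\theta=0$, $C=0$, $\overline\varphi=1$ and $\varphi_{2,3}=(1,1)^{\rm T}/\sqrt2$. Let the noise be uniform on $[-1.1,1.1]$, with $\underline f=5/11$. At sensor 3 and time 2,

$$
|g-\omega|=\tfrac12<\tfrac{4\sqrt2}{11}=\underline f|e| .
$$

Inequality (5) is the valid substitute.

**Example 2** Let $\mathcal G$ be connected and bipartite, with sides $\mathcal V_0$ and $\mathcal V_1$. Take $m=1$, $\Omega=[-1,1]$, $\theta=0$ and Gaussian noise, and start every estimate at $1$. Set $\varphi_{k,i}=0$ for $i\in\mathcal V_{k\bmod2}$, and $\varphi_{k,i}=1$ otherwise.

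By induction, $\widehat\theta_{k,i}=1$ for all $k$ and all $i\in\mathcal V_{k\bmod2}$. Yet $r_t$ and $\lambda_{\min}^{n,t}$ both grow linearly, so the conclusion of Theorem 3 fails.

## 6 Concluding Remarks

Under Assumptions 1–3, the logarithmic bounds of [6] reduce to three facts. An estimation step changes the potential by at most a martingale increment minus a multiple of the regret. Fusion does not increase the total potential. The martingale is absorbed by the regret. Assumption 4 then converts these bounds into the convergence rate.

We have not tried to recover the explicit leading constants of the auxiliary result [6, Lemma 4], which do not appear in the theorems. Unbounded regressors, for which $K$ would have to vary with time, are not treated here.
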